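# Randomized relaxation methods and an Ostrowski–Reich theorem for a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A=W+iT$, with $W$ real symmetric positive definite and $T$ real symmetric positive semidefinite, and let $\varphi<\pi/2$ be the angle under which the numerical range of $A$ is seen from the origin. We study relaxation with parameter $\omega$ on independent, identically distributed random subspaces that together span the space. This covers randomized point and block SOR and the randomized multiplicative Schwarz method. We prove that the iteration converges in mean square for every such sampling if and only if $0<\omega<1+\cos\varphi$, and we bound its convergence factor in terms of a real positive definite problem. In particular, randomized Gauss–Seidel converges on the whole class, with no dominance assumption. Conversely, a complex symmetric matrix for which it is defined and converges in mean square in every basis is a scalar multiple of a matrix of this class. Gauss–Seidel also converges in mean square along every irreducible reversible Markov chain, whereas for cyclic point Gauss–Seidel in dimension $n\ge3$ the critical angle is $\pi/n$. Finally, we replace the global solve of the lopsided PMHSS iteration with $V=W$ by one solve on a random subspace. The parameters that give mean-square convergence for every spanning sampling are exactly those of the original iteration, and we obtain a sharp bound for the convergence factor.

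**Keywords** Complex symmetric linear system · Lopsided PMHSS iteration · Randomized Gauss–Seidel · Ostrowski–Reich theorem · Subspace correction · Convergence analysis

**Mathematics Subject Classifications (2020)** 65F10 · 65N55 · 15A60 · 68W20

## 1 Introduction

This paper concerns the linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n, \tag{1}$$

mainly in the case

$$A=W+iT,\qquad W,T\in\mathbb R^{n\times n}\ \text{symmetric},\quad W\succ0,\quad T\succeq0 . \tag{2}$$

Here $\succ$ and $\succeq$ refer to the Loewner order. We write $\mu_{\min}$ and $\mu_{\max}$ for the extreme eigenvalues of $W^{-1}T$. Such systems occur in damped vibration, alternating-current and implicit time-stepping problems [2, 3].

A successful approach is to reduce (1–2) to a sequence of real positive definite systems. Bai, Benzi and Chen did so with the MHSS and PMHSS methods [3, 4]. Li, Yang and Wu [14] proposed the lopsided variant LPMHSS, which is preferable when $W$ dominates $T$. With the preconditioner $V=W$ used in the experiments of [14], PMHSS and LPMHSS both take the form

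$$x^{(k+1)}=x^{(k)}+\tau H^{-1}r^{(k)},\qquad r^{(k)}=b-Ax^{(k)}, \tag{3}$$

where

$$\text{LPMHSS: } H=W+T/\alpha,\ \tau=1;\qquad\quad \text{PMHSS with }\alpha=1\text{: } H=W+T,\ \tau=\tfrac{1-i}{2}. \tag{4}$$

These methods, like their relatives [2, 12, 22], need an exact or sufficiently accurate global solve in every step.

For $T=0$ no global solve is needed. By the theorem of Ostrowski and Reich [17, 18], SOR for a Hermitian matrix with positive diagonal and $0<\omega<2$ converges exactly when the matrix is positive definite. The energy argument behind this fact also underlies Schwarz and multigrid methods. We ask whether the class (2) can likewise be solved by local corrections alone.

The answer depends on the order of the corrections. A *sampling* is the distribution of a random matrix $U$ with $n$ rows and linearly independent columns, whose number may vary. It is *spanning* if no fixed hyperplane contains the range of $U$ almost surely. The following scheme is well known for positive definite systems.

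**Algorithm 1** The randomized SOR (RSOR) method

Given $x^{(0)}\in\mathbb C^n$ and $\omega\in\mathbb R$, draw independent copies $U_0,U_1,\ldots$ of $U$ and set

$$x^{(k+1)}=x^{(k)}+\omega\,U_k(U_k^*AU_k)^{-1}U_k^*r^{(k)},\qquad k=0,1,2,\ldots$$

The case $\omega=1$ is the randomized Gauss–Seidel method. Coordinate vectors give point relaxation, and bases of subdomain or coarse spaces give the multiplicative Schwarz method. Our second scheme restricts (3) to a random subspace. For real $U$ and the choices (4), its local matrices are real symmetric positive definite.

**Algorithm 2** The randomized LPMHSS and PMHSS methods

Given $x^{(0)}\in\mathbb C^n$, $H\succ0$ and $\tau\in\mathbb C$, draw independent copies $U_0,U_1,\ldots$ of $U$ and set

$$x^{(k+1)}=x^{(k)}+\tau\,U_k(U_k^*HU_k)^{-1}U_k^*r^{(k)},\qquad k=0,1,2,\ldots$$

The two choices in (4) are called RLPMHSS and RPMHSS.

An iteration *converges in mean square* if $\mathbb E\|r^{(k)}\|_2^2\to0$ for every $x^{(0)}$. Its convergence factor is

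$$\varrho=\sup_{x^{(0)}}\ \limsup_{k\to\infty}\big(\mathbb E\|r^{(k)}\|_2^2\big)^{1/k}.$$

If $\varrho<1$, the iteration also converges almost surely. For $H\succ0$ put

$$Q=H^{1/2}U(U^*HU)^{-1}U^*H^{1/2},\qquad \delta(H)=\lambda_{\min}(\mathbb E\,Q). \tag{5}$$

The matrix $Q$ is an orthogonal projector, and $0<\delta(H)\le1$ for every spanning sampling.

For $A=H\succ0$, Algorithm 1 satisfies $\varrho\le1-\omega(2-\omega)\delta(H)$ when $0<\omega<2$; see Leventhal and Lewis [13], Griebel and Oswald [11], and [10, 19]. Frommer and Szyld [9] proved convergence of randomized relaxation for H-matrices, which do not include the class (2). A one-step energy argument extends to very small departures from symmetry [1]. For deterministic orders, the non-Hermitian results known to us impose further conditions on the splitting [6, 16, 21], or treat the nonsymmetric part as a lower-order term [7]. We know of no earlier convergence theorem for Gauss–Seidel, in any ordering, that covers all of (2).

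We prove the following for (1–2), with $\varphi=\arctan\mu_{\max}-\arctan\mu_{\min}$ and convergence understood in mean square for random orders.

- Algorithm 1 converges for every spanning sampling if and only if $0<\omega<1+\cos\varphi$. This interval always contains $\omega=1$. Up to a scalar factor, convergence for $\omega=1$ in every basis characterizes the class (2) among complex symmetric matrices.
- If (3) contracts the $H$-norm of the error by a factor $\sigma<1$, then Algorithm 2 has $\varrho\le1-(1-\sigma^2)\delta(H)$. This bound is sharp, and it holds without any symmetry of $A$.
- Gauss–Seidel converges in every order generated by an irreducible reversible Markov chain on a spanning family of subspaces. In cyclic order it can diverge as soon as $n\ge3$ and $\mu_{\max}>\tan(\pi/n)$.

The last fact shows that in general there is no norm in which all relaxations are nonexpansive, so the classical argument is unavailable. We use the standard recursion for the second-moment matrix of the residual [8]. The new step is to test this recursion against the second-moment matrix itself, rather than against a fixed energy.

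Section 2 develops this argument and applies it to Algorithm 2. Section 3 treats Algorithm 1, and Section 4 compares random and cyclic orders. Two analytic examples are given in Section 5 and conclusions in Section 6.

## 2 Convergence analysis of the randomized LPMHSS method

After scaling, both algorithms propagate the residual by matrices $M=I-BP$, with $B$ fixed and nonsingular and $P$ random. For Hermitian $Y$ and $Z$ define

$$[Y,Z]=\operatorname{tr}(B^{-1}YB^{-*}Z).$$

This is a real bilinear form, in general not symmetric, and $[Z,Z]\ge0$ when $Z\succeq0$. Since $B^{-1}M=B^{-1}-P$, we have

$$\Delta_P(Z):=[Z-MZM^*,Z]=2\operatorname{Re}\operatorname{tr}(PZB^{-*}Z)-\operatorname{tr}(PZP^*Z). \tag{6}$$

Let $C$ be a Hermitian matrix with

$$C\succeq B^{-1}B^{-*},\qquad C\succeq B^{-*}B^{-1}. \tag{7}$$

Then $N(Z)=(\operatorname{tr}ZCZ)^{1/2}$ is a Euclidean norm on the Hermitian matrices, and

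$$|[Y,Z]|\le\|B^{-1}Y\|_F\,\|B^{-*}Z\|_F\le N(Y)N(Z). \tag{8}$$

We denote the spectral condition number of $C$ by $\kappa(C)$.

We use the Perron–Frobenius theorem for cones [5, Chapter 1]. If a linear map of a finite-dimensional real space preserves a closed, convex, pointed cone with nonempty interior, then its spectral radius is an eigenvalue with an eigenvector in the cone.

**Lemma 1** *Let $P_0,P_1,\ldots$ be independent copies of a bounded random matrix $P$, and let $v^{(k+1)}=(I-BP_k)v^{(k)}$ with $v^{(0)}$ fixed. Assume (7), and assume that for some $\gamma>0$*

$$\mathbb E\,\Delta_P(Z)\ge\gamma N(Z)^2\quad\text{for all Hermitian }Z. \tag{9}$$

*Then $\gamma\le1$, and for all $k\ge0$*

$$\mathbb E\|v^{(k)}\|_2^2\le3\sqrt{n\,\kappa(C)}\,\Big(k+\frac1\gamma\Big)(1-\gamma)^k\,\|v^{(0)}\|_2^2 .$$

*Proof* The matrices $Z_k=\mathbb E\,v^{(k)}v^{(k)*}$ satisfy $Z_{k+1}=\mathcal M(Z_k)$, where $\mathcal M(Z)=\mathbb E\,MZM^*$. Condition (9) reads

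$$[Z-\mathcal M(Z),Z]\ge\gamma N(Z)^2 .$$

The map $\mathcal M$ preserves the positive semidefinite cone. Hence its spectral radius $\lambda$ has an eigenvector $Z\succeq0$, $Z\ne0$, and

$$(1-\lambda)[Z,Z]\ge\gamma N(Z)^2>0 .$$

As $0\le[Z,Z]\le N(Z)^2$, it follows that $\lambda\le q:=1-\gamma$. We may assume $\gamma<1$, since the case $\gamma=1$ then follows by continuity.

For $1\le z<1/q$ the series $\widehat Z=\sum_{k\ge0}z^kZ_k$ converges, and

$$z\big(\widehat Z-\mathcal M(\widehat Z)\big)=Z_0+(z-1)\widehat Z .$$

Applying $[\,\cdot\,,\widehat Z]$ and using (8) and (9), we get

$$z\gamma N(\widehat Z)^2\le N(Z_0)N(\widehat Z)+(z-1)N(\widehat Z)^2 .$$

Thus $N(\widehat Z)\le N(Z_0)/(1-zq)$. Every $Z_k$ is positive semidefinite, so

$$z^k\operatorname{tr}Z_k\le\operatorname{tr}\widehat Z\le\sqrt n\,\|\widehat Z\|_F\le\frac{\sqrt{n\,\kappa(C)}}{1-zq}\,\|v^{(0)}\|_2^2 .$$

Put $m=k+1/\gamma$ and choose $zq=1-1/m$. Then $z\ge1$ because $m\ge1/\gamma$. Moreover $z^{-k}=q^k(1-1/m)^{-k}\le3q^k$ because $k\le m-1$. This gives the assertion. □

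The next theorem shows that any contractive iteration of the form (3) can be restricted to random subspaces. We write $\|r\|_{H^{-1}}=\|H^{-1/2}r\|_2$.

**Theorem 1** *Let $A\in\mathbb C^{n\times n}$, $H\succ0$ and $\tau\in\mathbb C$ satisfy*

$$\|I-\tau H^{-1/2}AH^{-1/2}\|_2\le\sigma<1 .$$

*Then, for every spanning sampling, Algorithm 2 satisfies*

$$\varrho\le1-\gamma,\qquad \gamma=(1-\sigma^2)\,\delta(H). \tag{10}$$

*More precisely,*

$$\mathbb E\|r^{(k)}\|_{H^{-1}}^2\le3\sqrt n\ \frac{1+\sigma}{1-\sigma}\Big(k+\frac1\gamma\Big)(1-\gamma)^k\,\|r^{(0)}\|_{H^{-1}}^2 . \tag{11}$$

*Proof* Let $B=\tau H^{-1/2}AH^{-1/2}$ and $E=I-B$. The vectors $v^{(k)}=H^{-1/2}r^{(k)}$ obey the recursion of Lemma 1 with $P=Q$. Put $G=B^{-1}+B^{-*}-I$. Then

$$G=B^{-1}(I-EE^*)B^{-*}=B^{-*}(I-E^*E)B^{-1},$$

so $C=G/(1-\sigma^2)$ satisfies (7).

Since $\|B\|_2\le1+\sigma$, the same identity gives $G\succeq\frac{1-\sigma}{1+\sigma}I$. Also $G$ is the Hermitian part of $(I+E)(I-E)^{-1}$, whence $G\preceq\frac{1+\sigma}{1-\sigma}I$. Therefore $\sqrt{\kappa(C)}\le\frac{1+\sigma}{1-\sigma}$.

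For Hermitian $Z$ we have $ZQZ\succeq0$. Together with $Q\preceq I$ and (6), this yields

$$\Delta_Q(Z)=\operatorname{tr}\big(ZQZ\,(B^{-1}+B^{-*}-Q)\big)\ge\operatorname{tr}(ZQZ\,G)=(1-\sigma^2)\operatorname{tr}(Q\,ZCZ).$$

As $ZCZ\succeq0$ and $\mathbb E\,Q\succeq\delta(H)I$, condition (9) holds with the stated $\gamma$. Lemma 1 completes the proof. □

**Corollary 1** *Let $A$ be as in (2), and let $\alpha>0$.*

*(i) RLPMHSS converges in mean square for every spanning sampling if and only if*

$$(\mu_{\max}^2-1)\,\alpha<2\mu_{\max}. \tag{12}$$

*In that case (10) and (11) hold with*

$$\sigma=\sigma(\alpha)=\frac{\mu_{\max}\sqrt{1+\alpha^2}}{\alpha+\mu_{\max}},$$

*and some real sampling gives equality in (10). If $T\ne0$ and $\alpha=1/\mu_{\max}$, then $\gamma=\delta(H)/(1+\mu_{\max}^2)$.*

*(ii) RPMHSS satisfies $\varrho\le1-\frac12\delta(W+T)$ for every spanning sampling.*

*Proof* Let $H=W+T/\alpha$. The real symmetric matrices $\widetilde W=H^{-1/2}WH^{-1/2}$ and $\widetilde T=H^{-1/2}TH^{-1/2}$ satisfy $\widetilde W+\widetilde T/\alpha=I$. They therefore have common real orthonormal eigenvectors $q_1,\ldots,q_n$. For RLPMHSS the corresponding eigenvalues of $I-B$ are

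$$\frac{\mu_j(1-i\alpha)}{\alpha+\mu_j},$$

where the $\mu_j$ are the eigenvalues of $W^{-1}T$. Hence $\|I-B\|_2=\sigma(\alpha)$, and $\sigma(\alpha)<1$ is equivalent to (12). Theorem 1 gives sufficiency and the bounds.

Now let $U$ be uniformly distributed over the vectors $H^{-1/2}q_j$, so that $\delta(H)=1/n$. Start from $v^{(0)}=q_j$ with $\mu_j=\mu_{\max}$. In each step $\|v^{(k)}\|_2$ is multiplied by $\sigma(\alpha)$ with probability $1/n$ and is otherwise unchanged. Thus

$$\mathbb E\|v^{(k)}\|_2^2=\Big(1-\frac{1-\sigma(\alpha)^2}{n}\Big)^k .$$

This proves the necessity of (12) and the equality in (10).

For RPMHSS the eigenvalues of the normal matrix $I-B$ are $\frac12+\frac i2\,\frac{1-\mu_j}{1+\mu_j}$. Theorem 1 therefore applies with $\sigma^2=1/2$. □

*Remark 1* Inequality (12), the factor $\sigma(\alpha)$ and the parameter $1/\mu_{\max}$ are those found in [14] for the exact LPMHSS iteration with $V=W$. So the admissible parameters do not change even if the inner solve is reduced to one random coordinate update. Comparable operation counts can be obtained by running a randomized positive definite solver to a tolerance inside each outer step. Theorem 1 shows that neither the inner loop nor the tolerance is needed.

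Theorem 1 also extends the bound of Leventhal and Lewis [13] to nonsymmetric matrices, without passing to the normal equations.

**Corollary 2** *Let $A\in\mathbb R^{n\times n}$ have positive definite symmetric part $H$, and let $\nu$ be the spectral radius of $H^{-1}(A-H)$. If the $j$th coordinate is chosen with probability $a_{jj}/\operatorname{tr}A$ and $0<\omega<2/(1+\nu^2)$, then point RSOR satisfies*

$$\varrho\le1-\omega\big(2-\omega(1+\nu^2)\big)\frac{\lambda_{\min}(H)}{\operatorname{tr}A}.$$

*Proof* Since $a_{jj}=h_{jj}$, the method coincides with Algorithm 2 for $\tau=\omega$. Here $\delta(H)=\lambda_{\min}(H)/\operatorname{tr}A$. The matrix $H^{-1/2}(A-H)H^{-1/2}$ is skew-symmetric with norm $\nu$, so we may take $\sigma^2=(1-\omega)^2+\omega^2\nu^2$. □

## 3 Convergence analysis of the randomized SOR method

We call $A\in\mathbb C^{n\times n}$ *sectorial* if $v^*Av\ne0$ for all $v\ne0$. The numerical range is compact and convex. Hence the numbers $v^*Av$ then fill a sector $|\arg z-\psi|\le\varphi/2$ with $0\le\varphi<\pi$, and we call $\varphi$ the *angle* of $A$.

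Let $H_A\succ0$ be the Hermitian part of $e^{-i\psi}A$. Then

$$B:=e^{-i\psi}H_A^{-1/2}AH_A^{-1/2}=I+iK, \tag{13}$$

where $K$ is Hermitian with extreme eigenvalues $\pm t$, $t=\tan(\varphi/2)$. We shall use the identities

$$\frac{1-t^2}{1+t^2}=\cos\varphi,\qquad \frac2{1+t^2}=1+\cos\varphi .$$

If $A$ is complex symmetric, then $H_A$ and $K$ are real. For the class (2),

$$\varphi=\arctan\mu_{\max}-\arctan\mu_{\min}<\frac\pi2,\qquad H_A=W\cos\psi+T\sin\psi .$$

The matrix $B$ in (13) is normal, so $C=(I+K^2)^{-1}$ satisfies (7) with equality. We keep this choice of $B$ and $C$ in Sections 3 and 4.

The local solution operators of Algorithm 1 are not Hermitian, and the Loewner order no longer applies to them. The following lemma takes its place.

**Lemma 2** *Let $\varphi<\pi/2$. Let $S$ have orthonormal columns, and put $Q=SS^*$ and $R=S(S^*BS)^{-1}S^*$. For Hermitian $Z$ let $F=\operatorname{Re}\operatorname{tr}(RZB^{-*}Z)$. Then*

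$$F\ge\cos\varphi\,\operatorname{tr}(QZCZ) \tag{14}$$

*and*

$$\operatorname{tr}(RZR^*Z)\le(1+t^2)\,F . \tag{15}$$

*Proof* The matrices $Q$ and $R$ depend only on the range of $S$. We may therefore choose the columns $s_1,\ldots,s_d$ so that $S^*KS=\operatorname{diag}(k_1,\ldots,k_d)$, where $|k_j|\le t<1$. Then

$$R=\sum_j\frac{s_js_j^*}{1+ik_j},\qquad B^{-*}=(I+iK)C .$$

Write $u_j=Zs_j$ and $z_{lj}=s_l^*Zs_j$. Using $|z_{lj}|=|z_{jl}|$, we obtain

$$F=\sum_j\frac{u_j^*(I+k_jK)Cu_j}{1+k_j^2},\qquad \operatorname{tr}(RZR^*Z)=\sum_{j,l}\frac{(1+k_jk_l)\,|z_{lj}|^2}{(1+k_j^2)(1+k_l^2)} . \tag{16}$$

Since $(I+k_jK)C\succeq(1-t^2)C$ and $1+k_j^2\le1+t^2$, inequality (14) follows.

For real $x,k$ with $|x|,|k|\le t$ we have

$$\frac{1+kx}{1+x^2}=\frac{1-k^2x^2}{1+x^2}\cdot\frac1{1-kx}\ge\frac{1-k^2}{1+t^2}\cdot\frac1{1-kx}.$$

Moreover $X^{-1}\succeq S(S^*XS)^{-1}S^*$ for every $X\succ0$, because $X^{1/2}S(S^*XS)^{-1}S^*X^{1/2}$ is an orthogonal projector. Applying the first fact to the eigenvalues of $K$ and the second to $X=I-k_jK$ gives

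$$(I+k_jK)C\succeq\frac{1-k_j^2}{1+t^2}\,(I-k_jK)^{-1}\succeq\frac{1-k_j^2}{1+t^2}\sum_l\frac{s_ls_l^*}{1-k_jk_l}.$$

Consequently,

$$(1+t^2)F\ge\sum_{j,l}\frac{1-k_j^2}{1+k_j^2}\cdot\frac{|z_{lj}|^2}{1-k_jk_l}.$$

The second factor is symmetric in $j$ and $l$. The first may thus be replaced by

$$\frac12\left(\frac{1-k_j^2}{1+k_j^2}+\frac{1-k_l^2}{1+k_l^2}\right)=\frac{(1-k_jk_l)(1+k_jk_l)}{(1+k_j^2)(1+k_l^2)} .$$

The sum then becomes the second expression in (16), which proves (15). □

We can now state the main result. For $\varphi=0$ it reduces to the classical interval $0<\omega<2$ and the known positive definite convergence factor.

**Theorem 2** *Let $A\in\mathbb C^{n\times n}$ be sectorial with angle $\varphi$.*

*(i) Suppose that $\varphi<\pi/2$, as is the case for (2), and that*

$$0<\omega<1+\cos\varphi . \tag{17}$$

*Then, for every spanning sampling, Algorithm 1 satisfies $\varrho\le1-\gamma$, where*

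$$\gamma=\eta(\omega)\,\delta(H_A),\qquad \eta(\omega)=2\omega\cos\varphi\,\Big(1-\frac{\omega}{1+\cos\varphi}\Big).$$

*More precisely,*

$$\mathbb E\|r^{(k)}\|_{H_A^{-1}}^2\le3\sqrt{2n}\,\Big(k+\frac1\gamma\Big)(1-\gamma)^k\,\|r^{(0)}\|_{H_A^{-1}}^2 .$$

*(ii) If $\omega$ violates (17), then there is a basis of $\mathbb C^n$ such that Algorithm 1, with $U$ uniformly distributed over the basis vectors, does not converge in mean square. The basis can be taken real if $A$ is complex symmetric.*

*Proof* (i) The vectors $v^{(k)}=H_A^{-1/2}r^{(k)}$ obey the recursion of Lemma 1 with $P=\omega R$. Here $R$ is as in Lemma 2, and $S$ is an orthonormal basis of the range of $H_A^{1/2}U$. The projector $SS^*$ is then the matrix $Q$ of (5) for $H=H_A$. By (6), (15) and (14), every Hermitian $Z$ satisfies

$$\Delta_{\omega R}(Z)=2\omega F-\omega^2\operatorname{tr}(RZR^*Z)\ge\omega\big(2-\omega(1+t^2)\big)F\ge\eta(\omega)\operatorname{tr}(QZCZ). \tag{18}$$

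Taking expectations gives (9). Since $\|R\|_2\le1$ and $\kappa(C)\le1+t^2<2$, Lemma 1 yields the claim.

(ii) If $t>0$, let $q_\pm$ be unit eigenvectors of $K$ for the eigenvalues $\pm t$, and let $\mathcal V$ be their span. Complete $s_{1,2}=(q_+\pm q_-)/\sqrt2$ to an orthonormal basis $s_1,\ldots,s_n$. If $t=0$, take any real orthonormal basis and $\mathcal V=\mathbb C^n$. In both cases $\mathcal V$ is invariant under $B$, we have $K^2=t^2I$ on $\mathcal V$, and $s_j^*Bs_j=1$ whenever $s_j\in\mathcal V$.

Sample uniformly from the vectors $H_A^{-1/2}s_j$, which can be chosen real if $H_A$ and $K$ are real. Suppose that the scaled error $y=H_A^{1/2}(x^{(k)}-A^{-1}b)$ lies in $\mathcal V$. A step in direction $j$ produces $y'=y-\omega s_js_j^*By\in\mathcal V$, where the correction vanishes if $s_j\perp\mathcal V$. Averaging over $j$ gives

$$\mathbb E\|y'\|_2^2=\|y\|_2^2-\frac{2\omega}n\operatorname{Re}y^*By+\frac{\omega^2}n\|By\|_2^2=\Big(1-\frac{\omega\,(2-\omega(1+t^2))}{n}\Big)\|y\|_2^2 .$$

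This factor is at least one when (17) fails. □

**Corollary 3** *Let $A$ be as in (2), and let the sampling be spanning. The randomized Gauss–Seidel method satisfies*

$$\varrho\le1-\frac{2\cos^2\varphi}{1+\cos\varphi}\,\delta(H_A)\le1-\frac{\delta(H_A)}{1+\mu_{\max}^2}.$$

*The bound for $\varrho$ in Theorem 2 is smallest for $\omega^\star=\frac12(1+\cos\varphi)$, and $\eta(\omega^\star)=\frac12\cos\varphi\,(1+\cos\varphi)$.*

*Proof* Evaluate the quadratic $\eta$ at $1$ and at its vertex, and use $\varphi\le\arctan\mu_{\max}$. □

The counterpart of Reich's converse shows that the class (2) is intrinsic to the method.

**Corollary 4** *For $A\in\mathbb C^{n\times n}$ the following are equivalent.*

*(a) For every basis of $\mathbb C^n$, the randomized Gauss–Seidel method with uniform sampling of the basis vectors is well defined and converges in mean square.*

*(b) A nonzero scalar multiple of $A$ equals $W+iT$ with Hermitian $W\succ0$ and $T\succeq0$.*

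*If $A$ is complex symmetric, then $W$ and $T$ in (b) are real.*

*Proof* Condition (b) says that $A$ is sectorial with $\varphi<\pi/2$, as one sees by rotating the sector to $0\le\arg z\le\varphi$. The method is well defined in every basis exactly when $A$ is sectorial. For such $A$, the value $\omega=1$ satisfies (17) exactly when $\varphi<\pi/2$. The equivalence now follows from Theorem 2. Finally, the Hermitian parts of $cA$ and $-icA$ are real for every scalar $c$ if $A^T=A$. □

## 4 Comparison of random and cyclic orders

We first show that independence can be weakened to reversibility.

Let the ranges of the full column rank matrices $U^{(1)},\ldots,U^{(m)}$ together span $\mathbb C^n$. Let $j_0,j_1,\ldots$ be a Markov chain on $\{1,\ldots,m\}$ with arbitrary initial distribution, irreducible transition matrix $\Pi=(p_{jl})$ and stationary distribution $(w_j)$. The chain is *reversible* if $w_jp_{jl}=w_lp_{lj}$ for all $j,l$. We run Algorithm 1 with $U_k=U^{(j_k)}$, and define $\delta=\delta(H_A)$ by (5) using the stationary distribution.

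**Theorem 3** *Let $A$ be sectorial with $\varphi<\pi/2$, and let the chain be irreducible and reversible.*

*(i) Suppose that (17) holds and that all eigenvalues of $\Pi$ except the simple eigenvalue $1$ lie in $[0,1-g]$, where $0<g\le1$. Then*

$$\varrho\le1-\delta\,\Big(\frac1{\eta(\omega)}+\frac2{g\cos\varphi}\Big)^{-1}. \tag{19}$$

*(ii) For $\omega=1$ the iteration converges in mean square, with no condition on the eigenvalues of $\Pi$.*

*Proof* (i) Let $Q_j$, $R_j$ and $M_j=I-\omega BR_j$ belong to $U^{(j)}$ as in the proof of Theorem 2. Put

$$Z_k(j)=w_j^{-1}\,\mathbb E\big(v^{(k)}v^{(k)*}\mathbf 1_{\{j_k=j\}}\big).$$

The Markov property and reversibility give

$$Z_{k+1}(l)=\sum_jp_{lj}\,M_jZ_k(j)M_j^* .$$

Let $\lambda$ be the spectral radius of this linear recursion, so that $\varrho\le\lambda$. If $\lambda<1-g/2$, then (19) holds because $\delta\le1$. Assume therefore that $\lambda\ge1-g/2$.

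The recursion preserves the cone of positive semidefinite tuples. Hence there is a nonzero Hermitian tuple $Z$ with

$$\lambda Z(l)=\sum_jp_{lj}Y(j),\qquad Y(j)=M_jZ(j)M_j^* .$$

By reversibility, $\Pi$ has real eigenvectors $f_0=\mathbf 1,f_1,\ldots,f_{m-1}$ that are orthonormal for the weights $w_j$. Denote their eigenvalues by $\nu_0=1,\nu_1,\ldots,\nu_{m-1}$. Expand $Z(j)=\sum_af_a(j)\widehat Z_a$, and likewise $Y$. Then $\lambda\widehat Z_a=\nu_a\widehat Y_a$. In particular, $\widehat Z_a=0$ if $\nu_a=0$. By bilinearity and orthonormality,

$$\sum_jw_j\,[Z(j)-Y(j),Z(j)]=(1-\lambda)[\widehat Z_0,\widehat Z_0]-\sum_{a\ge1,\ \nu_a>0}\Big(\frac\lambda{\nu_a}-1\Big)[\widehat Z_a,\widehat Z_a]. \tag{20}$$

Define $d,y\ge0$ by

$$d^2=\sum_jw_j\operatorname{tr}\big(Q_jZ(j)CZ(j)\big),\qquad y^2=\sum_{a\ge1}N(\widehat Z_a)^2=\sum_jw_jN\big(Z(j)-\widehat Z_0\big)^2 .$$

By (18), the left side of (20) is at least $\eta(\omega)d^2$. On the right side, $\lambda/\nu_a-1\ge g/2$ for $a\ge1$. Also, (14) with $S=I$ shows that $[X,X]\ge\cos\varphi\,N(X)^2$ for every Hermitian $X$. Hence

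$$(1-\lambda)[\widehat Z_0,\widehat Z_0]\ge\eta(\omega)\,d^2+\frac{g\cos\varphi}2\,y^2\ge\Big(\frac1{\eta(\omega)}+\frac2{g\cos\varphi}\Big)^{-1}(d+y)^2, \tag{21}$$

where the last step is the Cauchy–Schwarz inequality.

The quantity $d$ is a seminorm of the tuple $Z$. This seminorm is at least $\sqrt\delta\,N(\widehat Z_0)$ on the constant tuple $\widehat Z_0$, and at most $y$ on $Z-\widehat Z_0$. Thus $d+y\ge\sqrt\delta\,N(\widehat Z_0)$.

If $\widehat Z_0=0$, then (21) forces $y=0$ and so $Z=0$, a contradiction. Therefore $0<[\widehat Z_0,\widehat Z_0]\le N(\widehat Z_0)^2$, and (21) gives (19).

(ii) The chain with transition matrix $(I+\Pi)/2$ satisfies the hypothesis of (i) for some $g>0$. It is obtained from the given chain by repeating each $j_k$ an independent, geometrically distributed number of times, at least once. For $\omega=1$ we have $M_j^2=M_j$, so the repetitions have no effect. The original residuals are thus a subsequence of the new ones. By (i), the expected sum of their squared norms is finite. □

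*Remark 2* Part (ii) covers the simple random walk on a connected mesh graph, the simple random walk on the levels of a multilevel decomposition, and the deterministic alternating Schwarz method with two subspaces.

A cyclic sweep through three or more unknowns is an irreducible Markov chain that is not reversible. For it, convergence is guaranteed only in a sector that shrinks with the dimension.

**Theorem 4** *Let $n\ge3$.*

*(i) The cyclic point Gauss–Seidel method converges for every sectorial $A\in\mathbb C^{n\times n}$ with $\varphi<\pi/n$. In particular, it converges for (2) if $\mu_{\max}<\tan(\pi/n)$.*

*(ii) Let $0<\omega<2$ and $\mu>\frac{2-\omega}{\omega}\tan\frac\pi n$. For all sufficiently small $\varepsilon>0$, the matrix (2) with*

$$W=\mathbf 1\mathbf 1^T+\varepsilon I,\qquad T=\varepsilon\mu I \tag{22}$$

*has $\mu_{\max}=\mu$, and its cyclic point SOR matrix has spectral radius greater than one for every ordering of the unknowns. Thus the angle $\pi/n$ in (i) cannot be increased.*

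The proof of (i) writes triangular truncation as a Hadamard product with a twisted circulant, as in Mathias [15]. The matrix $W$ in (22) is the known slow example for cyclic coordinate descent [20].

*Proof* (i) We first show that the Gauss–Seidel matrix has no eigenvalue $\lambda$ of modulus one. The value $\lambda=1$ is excluded because $A$ is nonsingular, so write $\lambda=e^{2i\vartheta}$ with $0<\vartheta<\pi$. An eigenvector $v$ would satisfy $(\Gamma\circ A)v=0$, where $\circ$ is the entrywise product and $\Gamma$ has entries $\lambda$ on and below the diagonal and $1$ above it.

For $p=0,\ldots,n-1$ put $\beta_p=(\vartheta+p\pi)/n\in(0,\pi)$ and $\zeta_p=e^{2i\beta_p}$. The vectors $u_p=n^{-1/2}(\zeta_p^j)_{j=1}^n$ are orthonormal eigenvectors of $\Gamma$, with eigenvalues

$$c_p=\sum_{l=1}^n\zeta_p^l=\frac{i(1-\lambda)}{2}\cdot\frac{e^{i\beta_p}}{\sin\beta_p}.$$

Their arguments lie in an interval of length $\pi-\pi/n$. Hence

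$$v^*(\Gamma\circ A)v=\sum_pc_p\,(\bar u_p\circ v)^*A\,(\bar u_p\circ v)$$

is a sum of nonzero numbers in a sector of opening $\pi-\pi/n+\varphi<\pi$. Such a sum cannot vanish.

This argument applies to each matrix $H_A^{1/2}(I+isK)H_A^{1/2}$ with $0\le s\le1$, whose angle is at most $\varphi$. The spectral radius of its Gauss–Seidel matrix is continuous in $s$ and never equals one. At $s=0$ it is less than one by the Ostrowski–Reich theorem. At $s=1$ the matrix is $e^{-i\psi}A$, which has the same Gauss–Seidel matrix as $A$.

(ii) Put $c=\varepsilon(1+i\mu)$ and $h=1/\omega-1$. The matrix $A=\mathbf 1\mathbf 1^T+cI$ is unchanged by reordering. A number $\lambda$ is an eigenvalue of its SOR matrix if some $v\ne0$ satisfies

$$\big(\lambda+h(\lambda-1)\big)(1+c)\,v_j+\lambda\sum_{l<j}v_l+\sum_{l>j}v_l=0,\qquad j=1,\ldots,n .$$

For $v_j=\xi^{-j}$ and $\lambda=\xi^{-n}$, all these equations reduce to

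$$\sum_{l=0}^{n-1}\xi^l+h(1+c)(1-\xi^n)+c=0 . \tag{23}$$

For $c=0$ the left side is a nonzero polynomial that vanishes at $\xi_0=e^{-2\pi i/n}$. So (23) has a root $\xi$ that tends to $\xi_0$ as $\varepsilon\to0$. For this root,

$$\xi^n=1+\frac{c}{(1-\xi)^{-1}+h(1+c)}=1+\frac c\beta+o(\varepsilon),\qquad \beta=\frac{2-\omega}{2\omega}-\frac i2\cot\frac\pi n .$$

By the assumption on $\mu$,

$$\operatorname{Re}\frac c\beta=\frac{\varepsilon}{2|\beta|^2}\Big(\frac{2-\omega}{\omega}-\mu\cot\frac\pi n\Big)<0 .$$

Hence $|\lambda|=|\xi|^{-n}>1$ for small $\varepsilon$. The last assertion follows by taking $\omega=1$, since $\varphi\le\arctan\mu$. □

*Remark 3* No fixed degree of dominance of $W$ over $T$, and no fixed under-relaxation, makes cyclic SOR safe in all dimensions. For $n=100$, cyclic Gauss–Seidel can diverge with $\mu_{\max}=0.04$. The randomized method converges for every $n$ and every $\mu_{\max}$.

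## 5 Examples

*Example 1* Consider

$$-\nabla\cdot\big((a_1+ia_2)\nabla u\big)+(\sigma_1+i\sigma_2)u=f$$

on a bounded domain with Dirichlet conditions. Let all four coefficients be bounded and nonnegative, with $a_1$ bounded away from zero. Any conforming finite element method with a real basis yields a system (1–2). The matrix $H=W+T$ belongs to the real problem with coefficients $a_1+a_2$ and $\sigma_1+\sigma_2$.

Take a domain or multilevel decomposition into $m$ real subspaces. Suppose that every $v$ has a splitting $v=\sum_jv_j$ into these subspaces with $\sum_j\|v_j\|_H^2\le C_0\|v\|_H^2$. With the projectors $Q_j$ from (5),

$$\|v\|_H^2=\sum_jv_j^*Hv\le\sqrt{C_0}\,\|v\|_H\Big(\sum_j\|Q_jH^{1/2}v\|_2^2\Big)^{1/2}.$$

Uniform sampling therefore has $\delta(H)\ge1/(mC_0)$, as in [11]. By (11), RPMHSS reduces $\mathbb E\|r^{(k)}\|_{H^{-1}}^2$ by a factor $\epsilon\in(0,\frac12)$ within

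$$O\big(mC_0\log(nmC_0/\epsilon)\big)$$

local steps, with an absolute implied constant. The size of the imaginary part enters only through the real constant $C_0$. No smallness of $a_2$ is required.

*Example 2* Exact complex local solves can be much slower than real ones when the imaginary part dominates. Take (22) with $n=2$, $\mu\ge1$ and $\varepsilon=1/(1+\mu^2)$, and sample the two coordinates uniformly.

For RSOR, the mean error in the direction $(1,-1)^T$ is multiplied in each step by $1-\omega c/(2(1+c))$, where $c=\varepsilon(1+i\mu)$. Since

$$\operatorname{Re}\frac c{1+c}\le\operatorname{Re}c+|c|^2=2\varepsilon ,$$

Jensen's inequality gives

$$\varrho_{\rm RSOR}\ge1-\frac4{1+\mu^2}\qquad\text{for every }\omega\in(0,2).$$

On the other hand,

$$\delta(W+T)=\frac{\varepsilon(1+\mu)}{2(1+\varepsilon(1+\mu))}\ge\frac1{4\mu},$$

so Corollary 1 gives $\varrho_{\rm RPMHSS}\le1-1/(8\mu)$. The asymptotic convergence rates thus differ by a factor of at least order $\mu$.

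## 6 Conclusions

The systems (1–2) can be solved by local corrections alone, provided these are made in random order. Randomized SOR converges in mean square for every spanning sampling exactly when $0<\omega<1+\cos\varphi$. Up to scaling, the class (2) consists of precisely those complex symmetric matrices for which randomized Gauss–Seidel is defined and converges in mean square in every basis. Irreducible reversible orders retain this convergence, while the cyclic order has the critical angle $\pi/n$. For LPMHSS with $V=W$, a single random local solve per step preserves the parameter range of the exact iteration.

We have not treated LPMHSS with a general preconditioner $V$, or sweeps with a fresh random permutation in each pass. We also do not know whether the prefactor $\sqrt n\,(k+1/\gamma)$ in the nonasymptotic bounds can be reduced; it affects the number of steps only inside a logarithm.

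## References

1. Avrachenkov, K., Gregoris, L., Litvak, N.: Computing stationary distribution via Dirichlet-energy minimization by coordinate descent. arXiv:2603.06391 (2026)
2. Axelsson, O., Kucherov, A.: Real valued iterative methods for solving complex symmetric linear systems. Numer. Linear Algebra Appl. **7**, 197–218 (2000)
3. Bai, Z.-Z., Benzi, M., Chen, F.: Modified HSS iteration methods for a class of complex symmetric linear systems. Computing **87**, 93–111 (2010)
4. Bai, Z.-Z., Benzi, M., Chen, F.: On preconditioned MHSS iteration methods for complex symmetric linear systems. Numer. Algorithms **56**, 297–317 (2011)
5. Berman, A., Plemmons, R.J.: Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia (1994)
6. Broyden, C.G.: On convergence criteria for the method of successive over-relaxation. Math. Comp. **18**, 136–141 (1964)
7. Cai, X.-C., Widlund, O.B.: Multiplicative Schwarz algorithms for some nonsymmetric and indefinite problems. SIAM J. Numer. Anal. **30**, 936–952 (1993)
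8. Costa, O.L.V., Fragoso, M.D., Marques, R.P.: Discrete-Time Markov Jump Linear Systems. Springer, London (2005)
9. Frommer, A., Szyld, D.B.: On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. Numer. Algorithms **92**, 639–664 (2023)
10. Gower, R.M., Richtárik, P.: Randomized iterative methods for linear systems. SIAM J. Matrix Anal. Appl. **36**, 1660–1690 (2015)
11. Griebel, M., Oswald, P.: Greedy and randomized versions of the multiplicative Schwarz method. Linear Algebra Appl. **437**, 1596–1610 (2012)
12. Hezari, D., Edalatpour, V., Salkuyeh, D.K.: Preconditioned GSOR iterative method for a class of complex symmetric system of linear equations. Numer. Linear Algebra Appl. **22**, 761–776 (2015)
13. Leventhal, D., Lewis, A.S.: Randomized methods for linear constraints: convergence rates and conditioning. Math. Oper. Res. **35**, 641–654 (2010)
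14. Li, X., Yang, A.-L., Wu, Y.-J.: Lopsided PMHSS iteration method for a class of complex symmetric linear systems. Numer. Algorithms **66**, 555–568 (2014)
15. Mathias, R.: The Hadamard operator norm of a circulant and applications. SIAM J. Matrix Anal. Appl. **14**, 1152–1167 (1993)
16. Ortega, J.M., Plemmons, R.J.: Extensions of the Ostrowski–Reich theorem for SOR iterations. Linear Algebra Appl. **28**, 177–191 (1979)
17. Ostrowski, A.M.: On the linear iteration procedures for symmetric matrices. Rend. Mat. Appl. **14**, 140–163 (1954)
18. Reich, E.: On the convergence of the classical iterative method of solving linear simultaneous equations. Ann. Math. Statist. **20**, 448–451 (1949)
19. Richtárik, P., Takáč, M.: Stochastic reformulations of linear systems: algorithms and convergence theory. SIAM J. Matrix Anal. Appl. **41**, 487–524 (2020)
20. Sun, R., Ye, Y.: Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Math. Program. **185**, 487–520 (2021)
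21. Zhang, C.-Y., Benzi, M.: P-regular splitting iterative methods for non-Hermitian positive definite linear systems. Electron. Trans. Numer. Anal. **36**, 39–53 (2009)
22. Zhang, Y., Wang, Z.-Q.: Lopsided HSS iterative method and preconditioner for a class of complex symmetric linear system. arXiv:2511.21393 (2025)
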